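# Planar Maximum Covering Location by Ellipses: A PTAS for Few Chains of Nested Shapes with Bounded Distortion, and APX-Hardness Without Either Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

In Planar Maximum Covering Location by Ellipses, $m$ ellipses with prescribed, possibly different, semi-axes are placed to cover demand points of maximum total weight. The ellipses are either axis-parallel or freely rotated. We give a deterministic polynomial-time approximation scheme (PTAS) for both versions under two conditions. The shapes must split into a bounded number of chains under containment, and they must have bounded *distortion*, which holds whenever their aspect ratios are bounded. The number of ellipses and the number and range of their sizes are unrestricted, and no ellipse is added or enlarged. In particular, we obtain a PTAS for disks of arbitrary prescribed radii. Both versions become APX-hard if either condition is dropped. Without the first one, this happens even when all semi-axes lie in $[1,1+\delta]$. For the axis-parallel version, assuming $\mathrm P\ne\mathrm{NP}$ and a computability requirement, the two conditions characterize the catalogs of shapes that admit a PTAS.

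**Keywords:** Covering, Facility Location, Approximation Schemes, Hardness of Approximation

## 1. Introduction

The Planar Maximum Covering Location Problem, posed in [1], asks where to put facilities in the plane so that their coverage regions contain as much demand as possible. Elliptical regions were introduced in [2], and [3] allowed them to rotate. Tedeschi and Andretta [4] named the axis-parallel version MCE and the version with rotation MCER. For $n$ points and $m$ ellipses, they solved them exactly in $\mathcal O(mn^{2m+1})$ and $\mathcal O(mn^{3m+1})$ time. The number of facilities is the main obstacle: one of their instances, with 100 points and seven ellipses, was not solved in two hours by either algorithm. This raises the question of how close to the optimum one can get in time polynomial in both $n$ and $m$.

For identical facilities, approximation schemes are given in [5, 6]. For choosing $k$ objects from one common family, there is a PTAS for disks in [7], and ratios slightly above $1-1/e$ are obtained for many other objects in [8]. These results do not apply to the model of [2, 3, 4], where each facility has its own shape and can be used only once. For that model, to our knowledge, the best polynomial-time ratio is the $1-1/e$ of submodular maximization under a matroid constraint [9], even for disks of arbitrary prescribed radii.

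The closest earlier technique comes from the Firefighter problem on trees, which was connected to covering with different radii in [10] and has a PTAS due to Adjiashvili, Baggio and Zenklusen [11]. We adapt their plan of compressing the budgets, pruning the demand, enumerating, and rounding a vertex of a linear program. In a tree, however, two covering sets are nested or disjoint, whereas a small ellipse can be partly overlapped by larger ones at arbitrarily many scales. Our main new steps, Lemmas 4 and 5, deal with these overlaps. A bound with the same purpose as Lemma 4 appears in [12] for the minimum sum of radii, where radii may be increased.

We describe a list of shapes by two parameters, its chain number $h$ and its distortion $\rho$, and prove the following.

- For fixed $h$ and $\rho$, both MCE and MCER have a PTAS (Theorem 2). A corresponding guarantee holds with facility costs (Theorem 3).
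- If $h$ is unbounded, both problems are APX-hard, even for ellipses arbitrarily close to the unit disk (Theorem 4). If $\rho$ is unbounded, both are APX-hard with at most two distinct shapes (Theorem 5).
- Unless $\mathrm P=\mathrm{NP}$, MCE restricted to an effective catalog of shapes (Definition 3) has a PTAS exactly when both parameters are bounded (Theorem 6). We do not claim this catalog-by-catalog classification for MCER.

The exponents in our running times are large, and we report no numerical experiments.

## 2. Definition

An instance consists of a set $\mathcal P$ of $n\ge1$ points with positive weights and a list of shapes $(a_1,b_1),\dots,(a_m,b_m)$, the positive semi-axes of the ellipses. All data are rational, and $N$ is the length of the input. We write $w(A)$ for the weight of $A\subseteq\mathcal P$.

In MCE, a *placement* of ellipse $j$ is a translate of $\{(x,y): x^2/a_j^2+y^2/b_j^2\le1\}$. In MCER it may also be rotated, and we assume $a_j\ge b_j$. A solution chooses a placement $E_j$ for each $j$, and its value is $w(\mathcal P\cap\bigcup_jE_j)$. The optimal value is $\mathrm{OPT}$. Scaling or exchanging the coordinate axes turns an instance of MCE into an equivalent one.

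**Definition 1.** A shape $(a,b)$ *dominates* $(a',b')$ if $a\ge a'$ and $b\ge b'$. A *chain* is a list of shapes in which each dominates the next. The *chain number* of an instance is the least number of chains into which its list can be partitioned. Its *distortion* is

$$\max_{i,j}\ \min\left\{\frac{a_i}{a_j},\frac{b_j}{b_i}\right\}\ \text{ for MCE},\qquad\qquad \max_j\frac{a_j}{b_j}\ \text{ for MCER}.$$

Shapes with the same ratio $a_j/b_j$ form a chain. By Dilworth's theorem [13], the chain number is the largest number of pairwise incomparable shapes, and a minimum partition can be found by bipartite matching.

The distortion measures how pronounced a cross two placements can form. In MCE, every chain has distortion 1, and the distortion never exceeds the largest aspect ratio.

### 2.1. Facility Cost

In the versions MCE-$k$ and MCER-$k$ of [4], ellipse $j$ has a cost $c_j\ge0$, and exactly $k\ge1$ ellipses must be selected. The objective is the *income*, that is, the covered weight minus the cost of the selected ellipses. We return to these versions in Section 5.2.

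### 2.2. Candidate lists

We take the Candidate List Set (CLS) of a shape to be the family of all sets $\mathcal P\cap E$, where $E$ is a placement of that shape. A placement is described by its center and by the cosine and sine of its angle. Whether it covers a given point depends on the sign of a polynomial of degree at most four in these four variables.

For a fixed degree and number of variables, the realizable sign vectors of a list of polynomials can be enumerated in polynomial time, each with an algebraic sample point [14, Chapter 13]. Hence every CLS can be computed in polynomial time, together with a placement for each member.

## 3. Simplifying an optimal solution

In this section we show that some nearly optimal solution has a simple structure, whatever the chain number is. In Sections 3 to 5, we fix a bound $\rho\ge1$ on the distortion and an odd integer $R\ge9$, and set

$$\varepsilon=1/R,\qquad C=\lceil4R\rho\rceil^2,\qquad K=CR(R+1)+C.$$

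Constants hidden by $\mathcal O(\cdot)$ may depend on $R$ and $\rho$.

### 3.1. Constructing nested grids

Our first lemma lets us treat MCE and MCER together.

**Lemma 1.** *In polynomial time, we can renumber the ellipses and compute $A_1\ge\dots\ge A_m$ and $B_1\ge\dots\ge B_m$ such that $A_j\le\rho a_j$, $B_j\le\rho b_j$, and every placement of ellipse $j$ fits in an axis-parallel $2A_j\times2B_j$ box.*

*Proof.* For MCER, sort by nonincreasing $a_j$ and take $A_j=B_j=a_j$.

For MCE, sort by nonincreasing area. For $i<j$ we have $a_j/a_i\le b_i/b_j$ and $b_j/b_i\le a_i/a_j$. Definition 1 then gives $a_j\le\rho a_i$ and $b_j\le\rho b_i$. Take $A_i=\max_{j\ge i}a_j$ and $B_i=\max_{j\ge i}b_j$. □

We use the shifting technique of [15] in the multi-scale form of [16]. Let $\alpha_j\in(2RA_j,4RA_j]$ and $\beta_j\in(2RB_j,4RB_j]$ be integer powers of two. For a *shift* $\sigma\in\{0,\dots,R-1\}$, the *$j$-cells* are the half-open $\alpha_j\times\beta_j$ boxes of the grid with a vertex at $(\sigma\alpha_1/R,\sigma\beta_1/R)$. They have two properties.

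- **(G1)** If $i\le j$, every $j$-cell lies in an $i$-cell.
- **(G2)** Any $C$ ellipses with indices at most $j$, repetitions allowed, can be placed to cover a given $j$-cell.

For (G2), cut each side of the cell into $\lceil4R\rho\rceil$ equal parts. For every $i\le j$, the resulting boxes have sides at most $A_j/\rho\le a_i$ and $B_j/\rho\le b_i$, so each fits in ellipse $i$.

By (G1), any two cells are nested or disjoint. For each shift we can therefore order $\mathcal P$ so that the points of every cell are consecutive. The *span* of a subset of $\mathcal P$ is the smallest interval of this order that contains it. If a set lies in a cell, then so does its span.

**Definition 2.** An *assignment* is a tuple $X=(X_1,\dots,X_m)$ of disjoint, possibly empty, subsets of $\mathcal P$, where $X_j$ is contained in a placement of ellipse $j$. Its value is $w(X)=\sum_jw(X_j)$. It is *local* if every $X_j$ lies in one $j$-cell. Its *depth* is the maximum, over $p\in\mathcal P$, of the number of indices $j$ with $p\in\operatorname{span}(X_j)$. A local assignment of depth at most $K$ is *shallow*.

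The largest value of an assignment is $\mathrm{OPT}$.

**Lemma 2.** *For some shift, there is a local assignment of value at least $(1-2\varepsilon)\mathrm{OPT}$.*

*Proof.* Let $X$ be an optimal assignment. The vertical grid lines of the $j$-cells have abscissas in $\frac{\alpha_j}{R}(\sigma\alpha_1/\alpha_j+R\mathbb Z)$. Since $\alpha_1/\alpha_j$ is a power of two and $R$ is odd, these $R$ sets partition $\frac{\alpha_j}{R}\mathbb Z$.

The horizontal extent of $X_j$ is at most $2A_j<\alpha_j/R$, so a vertical line splits $X_j$ for at most one shift. The same holds for horizontal lines. Emptying every split set thus loses at most $2\varepsilon w(X)$ on average over the shifts. □

### 3.2. Reducing the demand set

We will later make errors proportional to the total demand, which can be much larger than $\mathrm{OPT}$. The next lemma, a geometric counterpart of the pruning step of [11], removes this difficulty.

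**Lemma 3.** *For each shift, we can compute in polynomial time a set $Z\subseteq\mathcal P$ with $w(Z)\le CR\cdot\mathrm{OPT}$ and the following property. For every local assignment $X$, there is a local assignment inside $Z$ of value at least $(1-\varepsilon)w(X)$.*

*Proof.* Start with $Z=\emptyset$, and call a cell *free* while it contains no point of $Z$. For $j=1,\dots,m$, perform the following step for $r=1,\dots,R$. Among the subsets of $\mathcal P$ that lie in one free $j$-cell and in one placement of ellipse $j$, choose a heaviest one, $T_{j,r}$. Then add all demand points of its cell to $Z$. If no free $j$-cell contains a demand point, let $T_{j,r}=\emptyset$.

By (G2), a step adds weight at most $Cw(T_{j,r})$. The sets $T_{j,r}$ are pairwise disjoint, so $(T_{1,r},\dots,T_{m,r})$ is an assignment for each $r$. Hence $w(Z)\le CR\cdot\mathrm{OPT}$.

Now let $X$ be local, let $J=\{j:X_j\not\subseteq Z\}$, and let $Y=\bigcup_{j\notin J}X_j$. For $j\in J$, the $j$-cell of $X_j$ was free during all $R$ steps for $j$. Otherwise, by (G1), it would lie in a cell already added to $Z$. Thus $w(T_{j,r})\ge w(X_j)$ for every $r$.

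By disjointness, some $r$ satisfies $w(Y\cap\bigcup_jT_{j,r})\le\varepsilon w(Y)$. Replacing $X_j$ by $T_{j,r}\setminus Y$ for every $j\in J$ gives the required assignment. □

### 3.3. Bounding the depth

Next, we give up a small random fraction of the ellipses and use them to cover some cells completely. A point with many occupied cells above it is then very likely to be covered in this way.

**Lemma 4.** *For every local assignment $X$, there is a shallow assignment $X'$ with $\bigcup_jX'_j\subseteq\bigcup_jX_j$ and $w(X')\ge(1-2\varepsilon)w(X)$.*

*Proof.* For $X_j\ne\emptyset$, let $Q_j$ be the $j$-cell containing $X_j$, and let

$$H_j=\{i<j: X_i\neq\emptyset,\ Q_i\supseteq Q_j\}.$$

Put $M=CR$. Cut $1,\dots,m$ into consecutive blocks of $M$ indices, the last one possibly shorter. In every block but the last, choose a uniformly random set of $C$ *donors*. In every block but the first, choose one uniformly random *leader*. All choices are independent.

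Call $Q_\ell$ *filled* if $\ell$ is a leader with $X_\ell\ne\emptyset$. The inclusion-maximal filled cells are disjoint. We define $X'$ by three rules.

1. For each maximal filled cell, choose one leader $\ell$ for which it equals $Q_\ell$. By (G2), the donors of the block preceding that of $\ell$ can cover $Q_\ell$. Distribute the points of $Q_\ell\cap\bigcup_jX_j$ among them accordingly.
2. A non-donor $j$ with $X_j\ne\emptyset$ and $|H_j|<K-C$ keeps the points of $X_j$ outside the filled cells.
3. Every other ellipse receives the empty set.

Each donor serves at most one leader, so $X'$ is an assignment. It is local by (G1), because a donor has a smaller index than the leader it serves.

To bound the depth, fix a point $p$. It lies in at most one maximal filled cell, and hence in the spans of at most $C$ donors. Among the non-donors whose new spans contain $p$, let $j$ be the largest. All the others belong to $H_j$, so there are at most $|H_j|+1\le K-C$ such non-donors. The depth is therefore at most $K$.

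A point of $X_j$ can be lost only if $j$ is a donor, or if $|H_j|\ge K-C$ and $H_j$ contains no leader. The first event has probability at most $C/M=\varepsilon$. For the second, note that $K-C=M(R+1)$, so at least $MR$ members of $H_j$ lie outside the first block. If block $s$ contains $k_s$ members of $H_j$, the probability that none is a leader is at most

$$\prod_{s\ge2}\left(1-\frac{k_s}{M}\right)\le e^{-R}\le\varepsilon.$$

The expected loss is at most $2\varepsilon w(X)$, so some outcome satisfies the lemma. □

## 4. An algorithm for MCE and MCER

In this section we develop an algorithm whose running time is singly exponential in the number $L$ of distinct shapes. Section 5 will make $L$ logarithmic.

Let $t=\min\{m,CLR\}$. We call ellipse $j$ *large* if $j\le t$, and *small* otherwise. An assignment *respects* a set $U\subseteq Z$ if $X_j\subseteq U$ for all large $j$ and $X_j\subseteq Z\setminus U$ for all small $j$.

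### 4.1. Dividing the demand between large and small ellipses

Enumerating the placements of the large ellipses would take $N^{\mathcal O(t)}$ time. We enumerate only approximations of their union.

**Lemma 5.** *In $2^{\mathcal O(t)}N^{\mathcal O(1)}$ time, we can list a family $\mathcal U$ of subsets of $Z$ with the following property. For every shallow assignment $X$ inside $Z$, some shallow assignment of value at least $w(X)-\varepsilon\,\mathrm{OPT}$ respects a member of $\mathcal U$.*

*Proof.* Let $\eta=\varepsilon/(2CR)$ and $\theta=\eta w(Z)/(2t)$. Scan $Z$ in order and cut it into nonempty *runs*, starting a new run whenever the next point would bring the current one above weight $\theta$. Each run is a single point or has weight at most $\theta$. Two consecutive runs together weigh more than $\theta$, so there are at most $4t/\eta+1$ runs.

For a run $I$, let $\mathcal F_I$ consist of the intersections of $I$ with unions of at most $K$ sets from the CLSs. This family has polynomial size. Greedily choose a maximal subfamily $\mathcal N_I$ in which any two members have a symmetric difference of weight greater than $\eta w(I)$.

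We bound $D=|\mathcal N_I|$ by Dudley's sampling argument [17]. Suppose $D\ge2$, and draw $s=\lceil2\eta^{-1}\ln D\rceil$ independent points of $I$, with probabilities proportional to their weights. Two given members of $\mathcal N_I$ agree on the sample with probability at most $e^{-\eta s}\le D^{-2}$. Hence some sample distinguishes all $D$ members.

Ellipses are nonnegativity sets of quadratic polynomials, which form a vector space of dimension six. They therefore have VC-dimension at most six [17] and cut at most $(s+1)^6$ subsets out of $s$ points [18]. It follows that

$$D\le(s+1)^{6K}\le(2\eta^{-1}\ln D+2)^{6K},$$

which bounds $D$ by a constant depending only on $K$ and $\eta$. Let $\mathcal U$ consist of all unions of one member of each $\mathcal N_I$. It has $2^{\mathcal O(t)}$ members.

Now let $X$ be a shallow assignment inside $Z$. For each $j$, fix a set $S_j\supseteq X_j$ in the CLS of ellipse $j$. Call a run *bad* if, for some large $j$, it meets $\operatorname{span}(X_j)$ without being contained in it. There are at most $2t$ bad runs, and none is a single point. Their total weight is thus at most $2t\theta=\eta w(Z)$.

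For every other run $I$, define

$$J_I=\{j\le t:I\subseteq\operatorname{span}(X_j)\},\qquad U_I=I\cap\bigcup_{j\in J_I}S_j.$$

Since $|J_I|\le K$, we have $U_I\in\mathcal F_I$. By maximality, some $U'_I\in\mathcal N_I$ satisfies $w(U_I\triangle U'_I)\le\eta w(I)$. For bad runs choose any $U'_I\in\mathcal N_I$, and put $U=\bigcup_IU'_I$.

Discard from $X$ the points in bad runs and in the sets $U_I\triangle U'_I$. By Lemma 3, this loses at most $2\eta w(Z)\le\varepsilon\,\mathrm{OPT}$. Consider a remaining assigned point $p$, lying in a run $I$.

- If $p\in U_I$, then $p\in U$. Assign it to one $j\in J_I$ with $p\in S_j$.
- If $p\notin U_I$, then $p\notin U$. It belonged to a small ellipse, since $p\in X_j$ with $j\le t$ would imply $j\in J_I$ and $p\in U_I$. Leave it with that ellipse.

The new set of ellipse $j$ lies in $S_j\cap\operatorname{span}(X_j)$. The result is therefore a shallow assignment, and it respects $U$. □

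### 4.2. Converting assignments into paths

Let $V\subseteq\mathcal P$ consist of $v_1,\dots,v_s$, in the order of Section 3.1. A *candidate* is a shape together with a member of its CLS.

We build a directed graph $G(V)$ with layers $0,\dots,s+1$. Each of the layers $1,\dots,s$ has one node for every set of at most $K$ candidates. Layers $0$ and $s+1$ contain only the empty set. There is an arc from every node $F$ of layer $i-1$ to every node $F'$ of layer $i$, with two labels:

- its *usage* is the vector in $\mathbb Z_{\ge0}^L$ that counts the candidates of $F'\setminus F$ by shape;
- its *profit* is $w(\{v_i\})$ if $i\le s$ and a candidate of $F'$ contains $v_i$, and is zero otherwise.

The graph has polynomial size. By a *path* we mean one from layer $0$ to layer $s+1$. Its usage and profit are the sums over its arcs.

**Lemma 6.** *(i) A path with usage $u$ yields placements, $u_\tau$ of each shape $\tau$, that cover a subset of $V$ of weight at least its profit.*

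*(ii) For every assignment $X$ inside $V$ of depth at most $K$, there is a path of profit at least $w(X)$ whose usage is at most the vector that counts the nonempty sets of $X$ by shape.*

*Proof.* For (i), place one ellipse each time a candidate enters the current node.

For (ii), choose for each nonempty $X_j$ a candidate of the same shape that contains it. In layer $i$, take the candidates chosen for the indices $j$ with $v_i\in\operatorname{span}(X_j)$. There are at most $K$ of them, and every assigned point earns its weight. A candidate enters only at a layer where the span of a set for which it was chosen begins, and each span begins once. □

### 4.3. Placing the ellipses

The large ellipses will be placed by dynamic programming and the small ones by linear programming. A few large ones are held back to repair the fractional part of the solution.

**Lemma 7.** *Given $U\subseteq Z$, we can compute in $2^tN^{\mathcal O(1)}$ time a solution whose value is at least $(1-\varepsilon)w(X)$ for every shallow assignment $X$ that respects $U$.*

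*Proof.* Fix such an $X$. If $t=m$, let the *reserve* be empty. Otherwise, split the large ellipses into $R$ batches of size $CL$, and try each batch as the reserve. For one choice, the sets $X_j$ of the reserve weigh at most $\varepsilon w(X)$ in total. We analyze that choice.

Let $\nu$ count by shape the large ellipses outside the reserve. There are $\prod_\tau(\nu_\tau+1)\le2^t$ nonnegative integer vectors bounded by $\nu$. Dynamic programming over pairs of a node and such a vector finds a most profitable path of $G(U)$ with usage at most $\nu$. By Lemma 6, its placements cover at least as much weight in $U$ as $X$ assigns to these ellipses. If $t=m$, we are done.

Otherwise, let $\mu$ count the small ellipses by shape. Let $V_1,\dots,V_q$ be the nonempty intersections of $Z\setminus U$ with $t$-cells, and let $\Pi_i$ be the set of paths of $G(V_i)$. Consider the linear program

$$
\begin{aligned}
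\max\quad&\sum_{i=1}^q\sum_{\pi\in\Pi_i}\lambda_\pi\operatorname{profit}(\pi)\\
\text{s.t.}\quad&\sum_{\pi\in\Pi_i}\lambda_\pi=1\qquad(i=1,\dots,q),\\
&\sum_{i=1}^q\sum_{\pi\in\Pi_i}\lambda_\pi\operatorname{usage}(\pi)\le\mu,\qquad\lambda\ge0.
\end{aligned}\tag{1}
$$

By (G1), each nonempty $X_j$ with $j>t$ lies in one $V_i$. So, by Lemma 6(ii), the optimum of (1) is at least $\sum_{j>t}w(X_j)$.

Written in arc variables, (1) asks for a unit flow in each acyclic graph $G(V_i)$, subject to $L$ joint inequalities. We solve it in that form and decompose the flows into polynomially many paths. We then compute an optimal basic solution of (1) restricted to those paths. It has at most $q+L$ positive variables, and at least one in each $\Pi_i$. Hence at most $L$ indices $i$ have more than one. Call these indices *fractional*.

For every other index, place the ellipses of its single path. Together these paths have usage at most $\mu$. For every fractional index, cover the whole $t$-cell of $V_i$ with $C$ reserve ellipses, using (G2). No path of $G(V_i)$ has profit above $w(V_i)$, so the weight covered in $Z\setminus U$ is at least the optimum of (1).

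Place any unused ellipses arbitrarily. Adding the weights covered in $U$ and in $Z\setminus U$ proves the lemma. □

**Theorem 1.** *For every $\varepsilon>0$ and $\rho\ge1$, there is a constant $\kappa$ such that instances of MCE and MCER with distortion at most $\rho$ and $L$ distinct shapes can be approximated within $1-\varepsilon$ in deterministic time $2^{\kappa L}N^\kappa$.*

*Proof.* By Lemmas 2, 3 and 4, for some shift there is a shallow assignment inside $Z$ of value at least $(1-5\varepsilon)\mathrm{OPT}$. By Lemma 5, a shallow assignment of value at least $(1-6\varepsilon)\mathrm{OPT}$ respects some $U\in\mathcal U$. For this $U$, Lemma 7 returns a solution of value at least $(1-7\varepsilon)\mathrm{OPT}$.

Trying all shifts and all $U\in\mathcal U$ takes $2^{\mathcal O(t)}N^{\mathcal O(1)}$ time, and $t\le CLR$. It remains to choose $R$ so that $7/R$ is at most the desired error. □

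Algorithm 1 collects these steps. The random choices in Lemmas 4 and 5 occur only in the analysis.

**Algorithm 1** Approximation algorithm for MCE and MCER

```
Input:  An instance with distortion at most ρ, and an odd integer R ≥ 9.
Output: A solution of value at least (1 − 7/R)·OPT.

Number the ellipses as in Lemma 1.
for σ = 0, …, R − 1 do
    Compute Z (Lemma 3) and the family 𝒰 (Lemma 5).
    for every U in 𝒰 and every choice of the reserve do
        Place the other large ellipses by dynamic programming on G(U).
        if t < m then
            Compute an optimal basic solution of (1).
            Place small ellipses along the paths of value 1.
            Cover the cells of the fractional indices with the reserve.
        end if
    end for
end for
return the best solution found
```

## 5. Improvements

In this section we remove the dependence on the number of distinct shapes, and then include facility costs.

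### 5.1. Reducing the number of shapes

The following rounding corresponds to the compression step of [11]. Number the ellipses of a chain $1,\dots,\ell$, from largest to smallest. Put

$$g_0=0,\qquad g_{i+1}=\min\{\ell,\ g_i+1+\lfloor g_i/R\rfloor\}.$$

The positions $g_i+1,\dots,g_{i+1}$ form a *group*. Given a partition into chains, the *rounded instance* gives every ellipse the last shape of its group. This only shrinks ellipses, so any solution of the rounded instance gives a solution of the original one with at least the same value. The distortion does not increase.

**Lemma 8.** *For a partition into $h$ nonempty chains, there are $\mathcal O(h\log(2m/h))$ groups, and the rounded instance has optimal value at least $(1-\varepsilon)\mathrm{OPT}$.*

*Proof.* We have $g_1=1$ and $g_{i+1}\ge\min\{\ell,(1+\varepsilon)g_i\}$, so a chain of length $\ell$ has $\mathcal O(\log2\ell)$ groups. The first claim follows from the concavity of the logarithm.

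Take an optimal assignment. In each chain, delete the residue class of positions modulo $R$ whose sets have the least total weight. This loses at most $\varepsilon\,\mathrm{OPT}$.

Let $p_j$ be the $j$-th surviving position of a chain. At least $\lfloor(p_j-1)/R\rfloor$ earlier positions were deleted. If $g_i<j\le g_{i+1}$, then

$$p_j\ge j+\lfloor(j-1)/R\rfloor\ge g_i+1+\lfloor g_i/R\rfloor\ge g_{i+1}.$$

The rounded ellipse at position $j$ therefore dominates the original ellipse at position $p_j$, and can take over its set. □

Applying Theorem 1 to the rounded instance gives our main result.

**Theorem 2.** *For every $\varepsilon>0$ and $\rho\ge1$, there is a constant $\kappa$ such that instances of MCE and MCER with distortion at most $\rho$ and chain number $h$ can be approximated within $1-\varepsilon$ in deterministic time*

$$(2m/h)^{\kappa h}N^\kappa.$$

*In particular, both problems have a PTAS when $h$ and $\rho$ are bounded.*

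**Corollary 1.** *There is a PTAS for each of the following problems:*

1. *maximum covering by disks of arbitrary prescribed radii;*
2. *MCE with shapes that form a chain, with no bound on their aspect ratios;*
3. *MCE and MCER with ellipses of arbitrary sizes whose ratios $a_j/b_j$ belong to a fixed finite set.*

*Moreover, suppose only that $1\le a_j/b_j\le\rho$ for all $j$, with $\rho$ fixed. For every fixed $\varepsilon>0$, weight $(1-\varepsilon)\mathrm{OPT}$ can be covered in polynomial time if each $b_j$ may be increased by a factor of at most $1+\varepsilon$.*

*Proof.* Both parameters are bounded in the three listed cases. For the last claim, assume $\varepsilon$ is rational, and increase each $b_j$ until $a_j/b_j$ is an integer power of $1+\varepsilon$. This does not decrease the optimum, and case 3 applies. □

**Remark.** The same proof applies to ellipsoids in any fixed dimension $d$ whose longest and shortest semi-axes have ratio at most $\rho$. Use the longest semi-axis for every coordinate in Lemma 1, and take $C=\lceil4R\rho\rceil^d$. The loss in Lemma 2 becomes $d\varepsilon$, and the dimension six in Lemma 5 becomes $\binom{d+2}{2}$. In particular, there is a PTAS for balls of arbitrary prescribed radii in $\mathbb R^d$.

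### 5.2. Selecting the facilities

The optimal income can be zero or negative, so we approximate its two terms separately. We guess the costs of the groups in the way that [19] guesses profits for the multiple knapsack problem.

**Theorem 3.** *Fix $\varepsilon>0$ and bounds on the chain number and the distortion. For MCE-$k$ and MCER-$k$, we can find in polynomial time a solution with exactly $k$ ellipses whose income is at least $(1-\varepsilon)W^*-(1+\varepsilon)c^*$, where $W^*$ and $c^*$ are the covered weight and the cost of any feasible solution.*

*Proof.* Fix a partition into $h$ chains, and let $I^*$ be the set of ellipses in the solution we compare with. Guess how many members of $I^*$ lie in each chain, which takes at most $(m+1)^h$ trials. This determines the sizes of the groups obtained by applying Section 5.1 to $I^*$. Let $L=\mathcal O(h\log2m)$ be the number of these groups.

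Guess a number $\bar c\in[c^*,2c^*]$ among the values $2^ic_j$ with $0\le i\le\lceil\log_2m\rceil$. Then guess the *budget* of every group, defined as its cost rounded up to a multiple of $\varepsilon\bar c/(2L)$. If $\bar c=0$, all budgets are zero. The multipliers are $L$ nonnegative integers with sum at most $(2R+1)L$. So there are at most $2^{(2R+2)L}$ choices, which is polynomial in $m$.

Process the groups of each chain in order. For each group, take the shortest interval of the chain that starts right after the previous interval and contains a set of ellipses of the group's size within the group's budget. Select such a set, and discard the guess if none exists.

For the correct guess, induction shows that each interval exists and ends no later than the last member of its group in $I^*$. Each selected ellipse thus dominates the rounded shape of its group. The selection has exactly $k$ ellipses and costs at most $c^*+\varepsilon\bar c/2\le(1+\varepsilon)c^*$. By Lemma 8, it can cover weight at least $(1-\varepsilon)W^*$.

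Apply Theorem 2 to every selection and return the solution with the best income. Running this procedure with half the desired error proves the claim. □

## 6. Hard instances

In this section we show that neither hypothesis of Theorem 2 can be removed.

### 6.1. Instances with many incomparable shapes

By [20], there is $\gamma_0>0$ such that it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every truth assignment violates at least a fraction $\gamma_0$ of the clauses. This holds even if each clause has three distinct variables and each variable occurs in exactly five clauses.

We apply a standard transformation: replace the occurrences of each variable by five new variables joined by a cycle of implications. This preserves satisfiability and multiplies the number of clauses by four. A truth assignment that violates $v$ clauses of the new formula gives one that violates at most $5v$ of the original clauses.

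The gap therefore remains at least $\gamma=\gamma_0/20$. Each variable now occurs in exactly three clauses, twice with one sign and once with the other. We call formulas with this property *restricted*.

**Lemma 9.** *Let a restricted formula with $m$ clauses be given, together with $m$ distinct shapes that satisfy one of the following conditions:*

- *(i) the problem is MCE, the shapes are pairwise incomparable, and $1\le b_j\le1.1$;*
- *(ii) the problem is MCER, the shapes have equal areas, and $1\le b_j\le a_j\le1.1$.*

*We can construct in polynomial time an instance with these shapes and with weights in $\{1,3\}$ such that $\mathrm{OPT}=8m$ if the formula is satisfiable, and $\mathrm{OPT}\le(8-\gamma)m$ if every truth assignment violates at least $\gamma m$ clauses.*

*Proof.* Associate ellipse $j$ with clause $j$. Consider a variable that occurs with one sign in clause $j$ and with the other sign in clauses $i$ and $k$. Stack unrotated copies of ellipses $i,j,k$ along the $y$-axis, in this order, each touching the next. We call these copies *slots*.

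Put a point of weight 3 at each of the four positions that are the top or the bottom of a slot. Put a point of weight 1 at the left and right ends of each slot. Leave vertical gaps of length 3 between the stacks of different variables. The four vertices of a slot weigh 8 in total. Two slots share a vertex exactly when they represent opposite occurrences of a variable.

The points of a stack lie at seven heights, which are at least 1 apart and carry weights $3,2,3,2,3,2,3$. A placement has vertical extent at most $2.2$, so it meets at most three consecutive heights of one stack. It thus covers weight at most 7, unless it covers exactly the four vertices of a slot.

We claim that only ellipse $j$ can cover the four vertices of a slot of ellipse $j$. In case (i), a covering shape must dominate $(a_j,b_j)$, and so must equal it.

In case (ii), map the slot affinely onto the unit disk, with its vertices going to $(\pm1,0)$ and $(0,\pm1)$. The covering placement becomes $\{x:(x-q)^TM(x-q)\le1\}$, where $M$ is positive definite and $\det M=1$. Averaging this inequality over the four vertices gives

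$$\tfrac12\operatorname{tr}M+q^TMq\le1.$$

Since $\operatorname{tr}M\ge2$, with equality only for the identity, $M$ is the identity and $q=0$. The placement is the slot itself, which proves the claim.

If the formula is satisfiable, place each ellipse on the slot of a true literal of its clause. These slots share no vertices, so the value is $8m$.

Conversely, take any solution and credit each covered point to one ellipse that covers it. The ellipses credited with weight 8 cover the vertices of slots of their own clauses, and these slots share no vertices. The corresponding literals can be made true simultaneously. If every truth assignment violates at least $\gamma m$ clauses, then at least $\gamma m$ ellipses are credited with weight at most 7. □

**Theorem 4.** *There is an absolute constant $\varepsilon_0>0$ such that, for every fixed $\delta>0$, it is NP-hard to approximate MCE or MCER within $1-\varepsilon_0$, even if all semi-axes lie in $[1,1+\delta]$ and all weights lie in $\{1,3\}$.*

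*Proof.* We may assume that $\delta\le0.1$ is rational. Take $b_j=1+j\delta/(3m)$ and $a_j=(1+\delta)/b_j$. These shapes are pairwise incomparable, have equal areas, and satisfy $1<b_j<a_j<1+\delta$. Lemma 9 applies to both problems, and we can take $\varepsilon_0=\gamma/9$. □

### 6.2. Instances with large distortion

Here we reduce from Max-Cut. By [21], there are constants $\gamma_1>\gamma_2$ such that, for graphs with $e$ edges and maximum degree three, it is NP-hard to distinguish a maximum cut of size at least $\gamma_1e$ from one of size at most $\gamma_2e$.

**Lemma 10.** *Let $H$ be a graph with $e$ edges, maximum degree three and no isolated vertices. Let two shapes with MCE distortion greater than $320e$ be given. We can construct in polynomial time an instance of MCE that uses only these shapes, and a number $W_0\le31e$, such that $\mathrm{OPT}=W_0+\operatorname{maxcut}(H)$.*

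*Proof.* Let $\lambda=1/(160e)$. After scaling the axes, one shape is *flat*, with horizontal axis of length 2 and vertical axis shorter than $\lambda$. The other is *tall*, with these roles exchanged.

Find a proper coloring $\chi$ of $H$ with colors $0,1,2,3$. We create *anchors* of weight 3 and *light points* of weight 1, initially allowing them to coincide.

- Each vertex $v$ has an anchor at $(3\chi(v),0)$.
- Each edge $uv$, with $r=\chi(v)-\chi(u)>0$, has two *rows*, at heights $1.5$ and $-1.5$. A row has points at the abscissas $3\chi(u)+1.5i$ for $i=0,\dots,2r$. Those with odd $i$ are anchors, and the others are light. Its first point is attached to $u$, and its last point to $v$.

The *column* of $v$ consists of its anchor and the points attached to it. There are at most $16e$ points in total. We can thus add multiples of $\lambda$ from $[0,0.1)$ to the coordinates so that two points have the same abscissa exactly when they share a column, and the same ordinate exactly when they share a row. All coordinates are then multiples of $\lambda$. Take one tall ellipse for each vertex and one flat ellipse for each row anchor.

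A flat ellipse can cover a single point or two consecutive points of a row, and nothing more. A tall ellipse can cover several points only within one column. There it can cover the anchor with all upper points, or the anchor with all lower points, but never an upper and a lower point together.

Each ellipse thus covers at most one anchor and at most three light points. While some anchor is uncovered, some ellipse covers no anchor or shares its anchor with another ellipse. Moving it to the uncovered anchor does not decrease the value. We may therefore assume that ellipses and anchors are in bijection.

A flat ellipse on a vertex anchor covers nothing else, and neither does a tall ellipse on a row anchor. These two situations occur equally often, so we can remove them by exchanges. Each vertex now has a tall ellipse, and we may assume that it covers all upper or all lower points of its column. These choices define a cut, and every cut can arise.

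In a row with $r$ anchors, the flat ellipses cover at most $r$ of the $r+1$ light points. They can cover all but the first, or all but the last. At best, the row therefore contributes $r+1$ light points if a tall ellipse covers one of its ends, and $r$ otherwise.

The two rows of an edge thus contribute $2r+2$ light points if the edge is cut, and $2r+1$ if it is not. Let $W_0$ be the weight of the anchors plus the sum of $2r+1$ over the edges. There are at most $8e$ anchors, so $W_0\le24e+7e$. □

**Theorem 5.** *When the shapes are part of the input and the distortion is unrestricted, MCE is APX-hard with two distinct shapes, and MCER is APX-hard with one.*

*Proof.* The first claim follows from Lemma 10 and [21].

The second follows from Theorem 3 of [22], which states that covering the maximum number of points with $k$ lines is APX-hard. Translate and scale the points to have integer coordinates in $[0,\Delta]^2$, and take $k$ ellipses of shape $(2\Delta,1/(4\Delta))$. Every collinear subset fits in such an ellipse. A non-collinear triple spans a triangle of area at least $1/2$ and diameter at most $\sqrt2\Delta$. Its width is at least $1/(\sqrt2\Delta)$, so it does not fit. The two problems are therefore equivalent on these points. □

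### 6.3. Classifying catalogs of shapes for MCE

Finally, suppose that the facilities must be taken from a fixed, possibly infinite, catalog. A reduction has to be able to find the shapes it needs, which motivates the next definition.

**Definition 3.** A *catalog* is a set $\mathcal F$ of shapes, and $\mathrm{MCE}(\mathcal F)$ is MCE restricted to lists of members of $\mathcal F$. The chain number and the distortion of $\mathcal F$ are the suprema over such lists. The catalog is *effective* if both of the following hold:

- if its chain number is infinite, then $s$ pairwise incomparable members can be produced in time polynomial in $s$;
- if its distortion is infinite, then two members with distortion greater than $s$ can be produced in time polynomial in $s$.

**Theorem 6.** *If a catalog $\mathcal F$ has finite chain number and finite distortion, then $\mathrm{MCE}(\mathcal F)$ has a PTAS. For every other effective catalog, it is NP-hard to approximate $\mathrm{MCE}(\mathcal F)$ within $1-\varepsilon_1$, where $\varepsilon_1>0$ is an absolute constant.*

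*Proof.* The first claim is Theorem 2. If the distortion is infinite, hardness follows from Lemma 10 and [21].

Suppose that the distortion $\rho$ is finite and the chain number is infinite. Given a restricted formula with $m$ clauses, produce $s=m(1+\lfloor\log_{1.1}\rho\rfloor)$ pairwise incomparable members of $\mathcal F$. Order them so that $a_1<\dots<a_s$ and $b_1>\dots>b_s$. Then $\min\{a_s/a_1,\,b_1/b_s\}\le\rho$, and after exchanging the axes if necessary, $b_1/b_s\le\rho$.

By the pigeonhole principle, $m$ of these shapes have vertical semi-axes within a factor $1.1$ of each other. Scale the vertical axis so that these semi-axes lie in $[1,1.1]$, apply Lemma 9(i), and undo the changes of coordinates. The result is an instance of $\mathrm{MCE}(\mathcal F)$. The gaps in Lemmas 9 and 10 do not depend on $\mathcal F$, so neither does $\varepsilon_1$. □
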